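# Cross-Entropy Fails Uniform Calibration in Overparametrized Neural Network Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural network classifiers are expected to report correct class probabilities once they are regularized and given enough data. Hu, Wang, Wang and Li gave such a guarantee in $L_\infty$ norm for square loss, and asserted that cross-entropy has none. Their argument covers only networks with bounded output, and cross-entropy is known to be consistent in $L_2$, so the assertion has lacked a proof. We prove it for regularized one-hidden-layer ReLU networks with uniform inputs on a sphere of large enough dimension. For a generic smooth conditional probability that vanishes on a given cap, the $L_\infty$ error of cross-entropy tends to 1, the largest possible value, along a subsequence of sample sizes. This holds both in the neural tangent kernel (NTK) regime and for global minimizers of the finite-width training objective. For deterministic labels, we exhibit a class, defined by a convex body, at whose center the NTK logit diverges with the wrong sign. It does so at an exact polynomial rate, even with infinite data. In both cases square loss with the same tuning converges to the truth.

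## 1 Introduction

The output of a neural network classifier is routinely read as a probability. The usual justification is that cross-entropy is a proper loss, so a large, regularized network should learn the conditional probability $\eta(x)$. Square loss is also proper, and it is competitive in accuracy [2]. It is natural to ask whether the choice between the two affects how far a reported probability can be trusted.

Hu et al. [1] argued that it does. They bounded the $L_\infty$ calibration error of square loss in the NTK regime, stated that cross-entropy lacks this consistency, and expected their findings to persist outside that regime. Two observations explain why the negative half of this comparison needs a new argument.

**Large logits are no obstacle.** Following Zhang [3], the reason given in [1] is that a bounded logit cannot represent probabilities near 0 or 1. But the bound disappears when the regularization decreases with the sample size. Every continuous $\eta$ is a uniform limit of sigmoids of smooth functions. A failure must therefore come from the function that training *selects*.

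**Cross-entropy is right on average.** Ji, Li and Telgarsky [4] proved that early-stopped networks trained with cross-entropy recover $\eta$ in $L_2$, for every distribution with bounded inputs. What remains open is whether the prediction at an individual input can be trusted.

We show that it can be as wrong as possible. Our contributions are the following.

- **Calibration error.** For a generic smooth $\eta$ with a noise-free region, cross-entropy predicts probability near 1 at points where $\eta$ is near 0, for infinitely many sample sizes. Square loss is uniformly consistent on the same problems (Theorem 3.2).
- **Beyond the NTK regime.** The same separation holds for global minimizers of the weight-decay objective, where the features are learned.
- **Robustness.** The confidently wrong points can lie near every input, even when the Bayes classifier is constant (Corollary 3.3).
- **Convergence to the wrong label.** On one explicit noiseless problem, the predicted probability converges to 1 at fixed points in the interior of $\{\eta=0\}$. This happens for all long training times and small weight decays, and we find the exact order of the logit (Theorem 3.4).

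Classical uniform guarantees for penalized likelihood, such as [5], assume a smooth finite logit, which keeps $\eta$ away from 0 and 1. Known negative results have other causes than ours: interpolation of noise [6, 7], failure of optimization [8], or dimension proportional to the sample size [9]. The works [10, 11] show that cross-entropy can give small margins around correctly classified points. In our examples the model is expressive enough, the optimization succeeds, and the sample may be arbitrarily large. To our knowledge, these are the first proofs that regularized cross-entropy training fails pointwise or uniformly under such conditions.

Our positive result for square loss (Theorem 3.1) serves as a baseline. It uses the equivalent kernel method [12], and related sup-norm bounds appear in [13, 14]. The negative results have analogues outside learning theory. Spikes occur in maximum entropy moment problems [15] and in higher-order Liouville equations [16]. Our use of a polynomial to force a sign change is in the spirit of [17], and shrinking a configuration until kernel fits become polynomial is the flat limit idea of [18].

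Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Preliminaries

**Notation.** Let $\mathbb S$ be the unit sphere in $\mathbb R^d$ with geodesic distance. Write $\sigma(u)=\max(u,0)$ and $\phi(u)=1/(1+e^{-u})$. Positive constants $c,C$ may change from line to line. They never depend on the sample size, the width or the tuning. A subset of a complete metric space is *residual* if it contains a countable intersection of dense open sets.

**Classification problem settings.** We observe $n$ i.i.d. copies $(x_i,y_i)$ of $(X,Y)\in\mathbb S\times\{\pm1\}$. The marginal $P_X$ is uniform, and $\eta(x)=\mathbb P(Y=1\mid X=x)$. The networks below are sums of an even function and a linear one, so we take $\eta$ even.

For a loss $\ell$, let $R(f)=\mathbb E\,\ell(Yf(X))$, and let $R_n$ be the empirical version. The two losses and their probability estimates are

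$$\text{square loss: }\ \ell(u)=\tfrac12(1-u)^2,\quad \hat\eta=\tfrac12(1+\hat f);$$

$$\text{cross-entropy: }\ \ell(u)=\log(1+e^{-u}),\quad \hat\eta=\phi(\hat f).$$

As in [1], the calibration error is $\|\hat\eta-\eta\|_\infty$.

**Neural network setup.** We use the architecture of [1],
$$f_{W,a}(x)=m^{-1/2}\sum_{r=1}^m a_r\sigma(W_r^\top x),\qquad a_r\in\{\pm1\}\text{ fixed},$$
in two regimes. In each, a parameter $T$ measures how weak the regularization is.

*Kernel regime.* Let $\mathcal N$ be the reproducing kernel Hilbert space of the NTK
$$h(x,x')=\frac{x^\top x'(\pi-\arccos x^\top x')}{2\pi},$$
with norm $\|\cdot\|$. We study the standard infinite-width dynamics [19, 20] with weight decay $\lambda\ge0$:
$$\partial_t\hat f_{\lambda,t}=-\nabla R_n(\hat f_{\lambda,t})-\lambda\hat f_{\lambda,t},\qquad \hat f_{\lambda,0}=0.$$
The gradient is taken in $\mathcal N$. For $\lambda>0$ we allow $t=\infty$, which gives the penalized minimizer. Replacing $R_n$ by $R$ defines the infinite-data solution $f_{\lambda,t}$. Put
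$$T=\frac{1-e^{-3\lambda t}}{\lambda}\asymp\min(t,1/\lambda),$$
with $T=3t$ if $\lambda=0$. The calibration theorem of [1] uses $T\asymp n^{d/(2d-1)}$.

*Feature-learning regime.* Let $m\ge n$, with at least $m/3$ of the $a_r$ of each sign. The estimator is $f_{\hat W,a}$, where $\hat W$ is any global minimizer of
$$R_n(f_{W,a})+\frac1{2T}\|W\|_F^2.$$

## 3 Theoretical Results

### 3.1 Calibration error of square loss

Under square loss, the prediction at $x$ is governed by the values of $\eta$ near $x$.

**Theorem 3.1 (Square loss is local).** *Let $d\ge3$ and let $\eta$ be even and measurable. Use square loss in the kernel regime. With probability at least $1-Ce^{-n^c}$, for all $(\lambda,t)$ with $1\le T\le n$, all $x\in\mathbb S$ and all $r\in(0,1]$,*
$$|\hat\eta(x)-\eta(x)|\le C\sup_{\operatorname{dist}(x',x)\le r}|\eta(x')-\eta(x)|+\frac{C}{rT^{1/d}}+Cn^{-c}.$$

Thus, as $T\to\infty$ with $T\le n$, square loss is consistent at every continuity point of $\eta$. It is uniformly consistent if $\eta$ is continuous.

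### 3.2 Calibration error and robustness in the non-separable case

Let $U=-U$ be a nonempty finite union of disjoint closed caps with radii in $(0,\pi/2)$, and let $0<b\le1$. Define
$$\mathcal E=\{\eta\in C^d(\mathbb S):\ \eta\text{ even},\ 0\le\eta\le b,\ \eta=0\text{ on }U\}.$$
This space is complete in the $C^d$ norm. Its members have twice the smoothness needed for the assumption $\eta\in\mathcal N$ of [1].

Call a deterministic sequence $(T_n)$ a *schedule* if
$$T_n\to\infty,\qquad \sup_n T_{n+1}/T_n<\infty,\qquad T_n\le n^{\frac12+\frac1{3d}}\ \text{ for large }n.$$
The tuning of [1] is a schedule.

**Theorem 3.2 (Calibration error in the non-separable case).** *Let $d\ge256$. The following statements hold in both regimes.*

*(i) For every $\eta\in\mathcal E$ and every schedule, square loss satisfies $\|\hat\eta-\eta\|_\infty\to0$ in probability.*

*(ii) There is a residual set of $\eta\in\mathcal E$ such that, for every schedule, cross-entropy satisfies $\|\hat\eta-\eta\|_\infty\to1$ in probability along a subsequence. More precisely, along this subsequence and with probability tending to one, every cap of $U$ is within distance $o(1)$ of a point where $\eta=o(1)$ and $\hat\eta=1-o(1)$.*

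The direction of the error is worth noting. A bounded logit would only leave a prediction slightly short of certainty. Here the network is nearly certain of a label that is nearly impossible. Temperature scaling cannot repair this, since it preserves the sign of the logit.

Now take $b=1/4$, so that the Bayes classifier is the constant $-1$. Choose caps of radius at most $r/4$ whose centers are $r/4$-dense. Theorem 3.2 immediately gives the following.

**Corollary 3.3 (Robustness).** *Let $d\ge256$ and $r>0$. There is an even $\eta\in C^d(\mathbb S)$ with $\eta\le1/4$ such that the following hold in both regimes, for every schedule, with probability tending to one. Square loss predicts $-1$ on the whole sphere. Along a subsequence, every input is within distance $r$ of a point where cross-entropy predicts $+1$ with confidence $1-o(1)$.*

### 3.3 Convergence to the wrong label under deterministic labels

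In Theorem 3.2 the bad points move with $n$, and only some values of $T$ are shown to be bad. We next give an explicit problem with neither restriction.

Let $k=d-9$, and let $z\in\mathbb R^k$ consist of the first $k$ coordinates of $x$. For $\delta>0$ put
$$Q_\delta(z)=|z|^4-\delta^2\big(|z|^2+\tfrac12z_1^2\big)+\delta^{9/2},\qquad V=\{z:\ Q_\delta(z)\le0\ \text{ or }\ |z|\le\delta/2\}.$$
The label is $y(z)=-1$ on $V$ and $y(z)=+1$ elsewhere. The two classes touch along $\partial V$, but the points with $z=0$ are at distance at least $\delta/2$ from the positive class.

**Theorem 3.4 (Convergence to the wrong label).** *Let $d\ge14$, fix a sufficiently small $\delta$, and put $\alpha=\frac{d-13}{3(d-9)}$. Then $V$ is a smooth convex body, and cross-entropy in the kernel regime satisfies the following.*

*(i) For all $(\lambda,t)$ with $T\ge C$ and every $x$ with $z=0$,*
$$cT^\alpha\le f_{\lambda,t}(x)\le CT^\alpha.$$

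*(ii) With probability at least $1-1/n$, the same bounds hold for $\hat f_{\lambda,t}$, simultaneously for all $(\lambda,t)$ with*
$$C\le T\le c\,(n/\log n)^{1-\frac8{3d-19}}.$$

At the center of the negative class, the probability assigned to the true label is therefore at most $\exp(-cT^\alpha)$. Training longer or reducing the weight decay drives it to zero. Since (ii) is uniform, it covers every data-driven tuning within the stated range. By Theorem 3.1, square loss converges to the true label at these points over the same range.

**Remark (Mechanism).** To sharpen the decision boundary, cross-entropy scales the logit by $M=T^{1/3}$. The smoothest continuation of this logit has a small peak of the wrong sign at $z=0$. Holding the peak down requires a loss gradient of order $M^{-2}$. Points with a very negative logit contribute almost nothing, and every other point contributes at most one. A peak that stays below zero can thus supply only order $M^{-k/2}$. For $k\ge5$ this is too little, so the peak must cross zero.

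**Remark (Other kernels and marginals).** The proof of Theorem 3.4 uses only that the kernel is bounded and rotation invariant, and that its norm on even functions is equivalent to that of $H^{d/2}(\mathbb S)$. It therefore covers the Laplace kernel and deep ReLU NTKs [21]. It also applies unchanged when $P_X$ has a positive continuous density that is an even function of $z$. In particular, class imbalance is not the cause.

## 4 Conclusions

The calibration advantage that Hu et al. attributed to square loss is real, and it persists when features are learned. On the problems above, square loss recovers $\eta$ wherever it is continuous, while cross-entropy becomes certain of the wrong label.

The results have limits. The bad sets have vanishing probability, as $L_2$ consistency requires, so we make no claim about expected calibration error. The finite-sample statements cover the stated ranges of $T$ and do not reach the interpolation limit. Theorem 3.2 does not exclude a data-driven rule that avoids the bad values of $T$, and its feature-learning part concerns global minimizers. We have not optimized the dimension thresholds.

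## Appendix A: ReLU Networks and the Neural Tangent Kernel

The integral operator with kernel $\sigma(w^\top x)$ multiplies spherical harmonics of degree $l$ by a scalar $\hat\sigma_l$. This scalar vanishes for odd $l\ge3$. For even $l$ its modulus is $c_d|\Gamma(\frac{l-1}2)|/\Gamma(\frac{l+d+1}2)\asymp(1+l)^{-(d+2)/2}$; see [22].

For $w$ uniform on $\mathbb S$, we have $h(x,x')=\mathbb E_w[\nabla_w\sigma(w^\top x)\cdot\nabla_w\sigma(w^\top x')]$. Splitting the gradient into radial and tangential parts shows that the integral operator $K$ of $h$ has eigenvalues
$$\mu_l=\big(1+l(l+d-2)\big)\hat\sigma_l^2.\tag{A.1}$$
So $\mu_l\asymp(1+l)^{-d}$ for even $l$, and on even functions $\|\cdot\|$ is equivalent to the norm of $H^{d/2}(\mathbb S)$.

For a signed measure $\nu$, define
$$\|\nu\|_*=\sup_w\Big|\int\mathbb I\{w^\top x>0\}\,x\,d\nu(x)\Big|.$$
We identify a function $g$ with the measure $g\,dP_X$. Let $N(f)$ denote $\|f\|$ in the kernel regime and $\|W\|_F$ in the feature-learning regime. In both,
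$$\Big|\int f\,d\nu\Big|\le N(f)\,\|\nu\|_*.\tag{A.2}$$
The first case follows from $\iint h\,d\nu\,d\nu\le\|\nu\|_*^2$, and the second from $m^{-1/2}\sum_r|W_r|\le\|W\|_F$.

Halfspaces form a VC class. Hence, for i.i.d. pairs $(x_i,\xi_i)$ with $|\xi_i|\le2$ and $\mathbb E[\xi_i\mid x_i]=0$,
$$\mathbb E\Big\|\frac1n\sum_i\xi_i\delta_{x_i}\Big\|_*\le\frac C{\sqrt n}.\tag{A.3}$$

Finally, for every even $F$ with $\|F\|_{C^d}\le B$, there is a weight matrix with
$$\|W\|_F\le CB,\qquad\|f_{W,a}-F\|_\infty\le CB/\sqrt m.\tag{A.4}$$
Indeed, the size of $\hat\sigma_l$ gives $F(x)=\mathbb E_w[g(w)\sigma(w^\top x)]$ with $\|g\|_{L_2}\le CB$. Sample $\lceil m/3\rceil$ directions from each of the normalized positive and negative parts of $g$. Symmetrization and contraction bound the expected uniform error, as in [22].

## Appendix B: Proofs of Main Results

### B.1 Proof of Theorem 3.1

Put $D=d-1$ and $f_*=2\eta-1$. We use the following localization bound [23, Section 2.6]. Let $\varphi$ be smooth on $[0,\infty)$, supported in $[0,2]$ and constant on $[0,1/2]$. The operator that multiplies harmonics of degree $l$ by $\varphi(l/2^i)$ has a kernel $\Psi$ with
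$$|\Psi(x,x')|+2^{-i}|\nabla\Psi(x,x')|\le C\|\varphi\|_{C^{j_0}}\,2^{iD}\big(1+2^i\operatorname{dist}(x,x')\big)^{-d},\tag{B.1}$$
where $j_0$ depends only on $d$.

Fix such a function $\chi$ equal to 1 on $[0,1]$. Let $\beta_2(l)=\chi(l/4)$, and $\beta_i(l)=\chi(l/2^i)-\chi(l/2^{i-1})$ for $i\ge3$. The formula for even eigenvalues extends to a function $\mu(l)\asymp l^{-d}$ of real $l\ge2$. By Stirling's expansion, $|\mu^{(j)}(l)|\le C_jl^{-d-j}$.

With $\xi_i=\tau2^{-id}$, the multipliers
$$\beta_i(1-e^{-\tau\mu}),\qquad\beta_ie^{-\tau\mu},\qquad\beta_i\mu e^{-\tau\mu}$$
therefore satisfy (B.1) with $\|\varphi\|_{C^{j_0}}$ replaced by $\xi_i$, $e^{-c\xi_i}$ and $2^{-id}e^{-c\xi_i}$, respectively. For $i=2$ we keep only the finitely many degrees with $\mu_l>0$, and the bounds are immediate. For $i\ge3$, deleting odd degrees replaces $\Psi(x,x')$ by the average of $\Psi(x,\pm x')$, which has no effect on even functions.

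**Infinite data.** Choose $i_0\ge2$ with $2^{i_0}\asymp1+\tau^{1/d}$. On even functions, $I-e^{-\tau K}$ has multiplier
$$\chi(l/2^{i_0})-\sum_{i\le i_0}\beta_ie^{-\tau\mu}+\sum_{i>i_0}\beta_i(1-e^{-\tau\mu}).$$
The corresponding kernel has bounded $L_1$ norm and total mass $1-e^{-\tau\mu_0}$. Its absolute mass beyond distance $r$ is at most $C\tau^{-1/d}/r$.

Now $f_{\lambda,t}=\mathbb E(I-e^{-\tau K})f_*$, where $\tau$ is the minimum of $t$ and an exponential variable of rate $\lambda$. Since $\mathbb E\tau^{-1/d}\le CT^{-1/d}$, the claimed bound holds for $f_{\lambda,t}$. Also $\|f_{\lambda,t}\|_\infty\le C$.

**Finite data.** We may assume that $t<\infty$ and pass to the limit afterwards. Suppressing $\lambda$, variation of constants gives
$$\hat f_s-f_s=\int_0^se^{-\lambda\tau}Ke^{-\tau K}\nu_{s-\tau}\,d\tau,\qquad\nu_s=\frac1n\sum_j(y_j-\hat f_s(x_j))\delta_{x_j}-(f_*-\hat f_s)P_X.$$
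Fix $1/d<\theta_1<\theta_2<1/D$. Partition $\mathbb S$ into cells $A$ of diameter at most $n^{-\theta_2}$ and probability at least $cn^{-\theta_2D}$. By Bernstein's inequality, with probability at least $1-Ce^{-n^c}$, the empirical means of $\mathbb I_A(X)$ and $Y\mathbb I_A(X)$ are within $n^{-c}P_X(A)$ of their expectations for all cells.

Let $S=1+\sup_{s\le t}\|\hat f_s\|_\infty$. Then $|\nu_s|(A)\le CSP_X(A)$. By (B.1) and $T\le n$, the $\beta_i$-components of both $\hat f_s-f_s$ and $f_s$ are bounded by
$$CS\min(1,n2^{-id})\big(1+2^{iD}n^{-\theta_2D}\big).$$
The components with $2^i>n^{\theta_1}$ sum to at most $CSn^{1-\theta_1d}$. The others have Lipschitz constants at most $CS2^i$. Thus $\hat f_s$ oscillates by at most $CSn^{-c}$ on each cell, and so $|\nu_s(A)|\le CSn^{-c}P_X(A)$.

Apply (B.1) again, replacing the kernel by a constant on each cell. Each of the $O(\log n)$ components of $\hat f_s-f_s$ with $2^i\le n^{\theta_1}$ is then at most $CS(n^{-c}+n^{\theta_1-\theta_2})$. Hence $\sup_{s\le t}\|\hat f_s-f_s\|_\infty\le CSn^{-c}$. For large $n$ this forces $S\le C$, and the theorem follows. ∎

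### B.2 Proof of Theorem 3.2

We use two lemmas, proved in Appendix C. The first says that cross-entropy learns any probability function that has a moderate logit and is close to $\eta$ in the weak norm $\|\cdot\|_*$. Write $\mathrm{KL}$ for the divergence between Bernoulli laws.

**Lemma B.1.** *Let $F$ be even with $\|F\|_{C^d}\le B$, where $B\ge1$. Let $T\ge2$ and $0<\varepsilon<1$. In either regime, with probability at least $1-\varepsilon$, cross-entropy satisfies*
$$\int\mathrm{KL}\big(\phi(F)\,\|\,\hat\eta\big)\,dP_X\le C\Big(\frac{B^2}T+T\|\phi(F)-\eta\|_*^2+\frac{T\log^2T}{\varepsilon^2n}\Big).$$

The second constructs such a function with spikes. Here $\tilde O$ hides powers of $\log(1/\gamma)$ and constants independent of $\gamma$.

**Lemma B.2.** *Let $d\ge256$. There are a positive integer $k\le d-41$ and a dense set $\mathcal E_0\subset\mathcal E$ with the following property. Given $\eta_0\in\mathcal E_0$ and $\varepsilon,L>0$, for all small $\gamma$ there are $\eta_\gamma\in\mathcal E$ and an even $F_\gamma\in C^d$ such that:*

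*(a) $\eta_\gamma\to\eta_0$ in $C^d$ as $\gamma\to0$;*

*(b) $\|F_\gamma\|_{C^d}=O(\gamma^{-18})$ and $\|\phi(F_\gamma)-\eta_\gamma\|_*=\tilde O(\gamma^{5k+20})$;*

*(c) within distance $\varepsilon$ of each cap of $U$ there is a set of probability at least $\gamma^{5k}/\tilde O(1)$ on which $\eta_\gamma=0$ and $F_\gamma\ge L$.*

**Proof of (ii).** Fix an integer $j\ge2$, put $\varepsilon=1/j$, and choose $L$ with $\phi(L)\ge1-\varepsilon/2$. Suppose that
$$\|\eta-\eta_\gamma\|_{C^d}<\gamma^{5k+20},\qquad\gamma^{-5k-37}\le T\le\gamma^{-5k-39},\qquad T\le n^{\frac12+\frac1{3d}}.\tag{B.2}$$
Since $5k+39\le5d$, we have $T/n\le T^{-1+2/d}\le\gamma^{5k+27}$. By Lemma B.1 and (b), with probability at least $1-\varepsilon$,
$$\int\mathrm{KL}\big(\phi(F_\gamma)\,\|\,\hat\eta\big)\,dP_X=\tilde O(\gamma^{5k+1}).$$
Each set in (c) therefore contains a point where the divergence is $\tilde O(\gamma)$. For small $\gamma$, Pinsker's inequality gives $\hat\eta\ge1-\varepsilon$ at that point, while $\eta\le\varepsilon$ there.

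Let $O_j\subset\mathcal E$ be the union of the open balls in (B.2), over all $\eta_0\in\mathcal E_0$ and all $\gamma\le1/j$ small enough for this conclusion. By (a), $O_j$ is dense and open.

If $\eta\in\bigcap_jO_j$, then for every $j$ the conclusion holds for all $T$ in some interval $[\tau_j,j\tau_j]$ with $\tau_j\ge j$, whenever $T\le n^{1/2+1/(3d)}$. A schedule has bounded successive ratios, so it visits this interval for every large $j$. These visits give the subsequence.

**Proof of (i).** The kernel regime is covered by Theorem 3.1. In the feature-learning regime, compare $\hat W$ with the network (A.4) for $f_*=2\eta-1$, and apply (A.2) and (A.3) to the noise $y_i-f_*(x_i)$. With $N=\|\hat W\|_F$ and $\|\cdot\|_n$ the empirical $L_2$ norm,
$$\|\hat f-f_*\|_n^2+N^2/T\le C/T+O_{\mathbb P}(n^{-1/2})(1+N).$$
Put $S=1+T/\sqrt n\le2n^{1/(3d)}$. Then $N=O_{\mathbb P}(S)$ and $\|\hat f-f_*\|_n^2=O_{\mathbb P}(S^2/T)$.

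Fix $\varepsilon\in(0,1)$. The function $\hat f$ is $N$-Lipschitz. So if $\|\hat f-f_*\|_\infty\ge\varepsilon$, the error is at least $\varepsilon/2$ on a cap of radius $c\varepsilon/(1+N)$. With probability tending to one, this radius exceeds $n^{-1/(2d)}$, and all such caps contain at least half their expected number of sample points. Then
$$\varepsilon^{d+1}\le C(1+N)^{d-1}\|\hat f-f_*\|_n^2=O_{\mathbb P}(S^{d+1}/T).$$
Since $S^{d+1}/T\to0$ for every schedule, this event has vanishing probability. ∎

### B.3 Proof of Theorem 3.4

Here $k=d-9\ge5$. Put $\epsilon=\sqrt\delta$ and $q(\zeta)=|\zeta|^2+\zeta_1^2/2$. Then
$$Q_\delta(\delta\zeta)=\delta^4p_\epsilon(\zeta),\qquad p_\epsilon(\zeta)=|\zeta|^4-q(\zeta)+\epsilon.$$
For small $\delta$, the polynomial $p_\epsilon$ has two simple roots on each ray, one below $1/8$ and one in $(0.9,1.3)$. The outer roots form a surface $\Sigma_\epsilon$, and $\partial V=\delta\Sigma_\epsilon$.

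As $\epsilon\to0$, this surface converges smoothly to the surface of revolution $\Sigma_0$ with polar equation $r^2=1+\frac12\cos^2\vartheta$. Its profile satisfies $1/r+(1/r)''\ge\frac12r^{-3}$, so it has positive curvature. Hence $V$ is a smooth convex body for small $\delta$.

**The function space.** Let $\mathcal H\subset\mathcal N$ be the closed subspace of even functions of $z$. By symmetry, $\nabla R$ maps $\mathcal H$ into itself, so $f_{\lambda,t}\in\mathcal H$.

The set $\{|z|<1\}\subset\mathbb S$ is diffeomorphic to the product of a ball and an 8-dimensional sphere. Thus $\|g\|$ controls the $H^{d/2}$ norm of $g$ on $\{|z|<1/2\}\subset\mathbb R^k$, and the two norms are equivalent for functions supported in $\{|z|\le1/4\}$. Since $d/2-k/2=9/2$, Sobolev embedding gives
$$\|g\|_{C^{4,1/2}(|z|\le1/2)}\le C\|g\|,\qquad g\in\mathcal H.\tag{B.3}$$
Weak convergence in $\mathcal H$ therefore implies $C^4$ convergence on this ball. It also implies uniform convergence on $\mathbb S$, because $d/2>(d-1)/2$.

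**The limit problem.** Let $\mathcal C=\{g\in\mathcal H:yg\ge0\}$. Its members vanish on $\partial V$ and have outward normal derivative $\partial_{\mathbf n}g\ge0$. With $\rho$ the density of $z$, define
$$E(g)=\frac{\pi^2}6\int_{\partial V}\frac{\rho}{\partial_{\mathbf n}g}\,dS\quad(g\in\mathcal C),\qquad E(g)=\infty\quad(g\notin\mathcal C).$$
This functional is convex, lower semicontinuous and homogeneous of degree $-1$.

Let $\psi$ be the dilate of a fixed smooth radial cutoff, with $0\le\psi\le1$, equal to 1 on $|z|\le\delta/8$ and supported in $|z|\le\delta/4$. By scaling, $\|\psi\|\le C\delta^{-9/2}$. The function
$$g_+=Q_\delta-2\delta^{9/2}\psi$$
has norm bounded uniformly in $\delta$, and $yg_+\ge c_\delta\operatorname{dist}(z,\partial V)$. In particular $E(g_+)<\infty$. So $E+\frac12\|\cdot\|^2$ has a unique minimizer $g_*\ne0$, and $-g_*\in\partial E(g_*)$.

The next two lemmas are proved in Appendix C.

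**Lemma B.3.** *For all sufficiently small $\delta$, the Hessian of $g_*$ is negative definite on $|z|\le\delta/4$, and $\langle g_*,\psi\rangle\ne0$.*

**Lemma B.4.** *Fix a small $\delta$ and put $M=T^{1/3}$. As $T\to\infty$, uniformly in $(\lambda,t)$,*
$$f_{\lambda,t}/M\to g_*\qquad\text{and}\qquad M^2\nabla R(f_{\lambda,t})\to-g_*\qquad\text{in }\mathcal H.$$

**Proof of (i).** Constants may now depend on $\delta$. Write $f=f_{\lambda,t}$. Since $y=-1$ on the support of $\psi$, the lemmas give, for large $T$,
$$\int\phi(f)\psi\,dP_X=\langle\nabla R(f),\psi\rangle\asymp M^{-2}.\tag{B.4}$$
By (B.3), $f/M\to g_*$ in $C^2$ on that support. Also $\nabla f(0)=0$, because $f$ is even. Therefore
$$f(0)-CM|z|^2\le f(z)\le f(0)-cM|z|^2\qquad(|z|\le\delta/4).$$
The upper bound, together with $\phi(u)\le\min(1,e^u)$, gives
$$\int\phi(f)\psi\,dP_X\le C\Big(\frac{1+\max(f(0),0)}M\Big)^{k/2}.$$
By (B.4) and $k\ge5$, it follows that $f(0)\ge cM^{1-4/k}$ for large $M$.

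The lower bound gives $\phi(f)\psi\ge1/2$ whenever $|z|^2\le\min\{f(0)/(CM),\delta^2/64\}$. By (B.4), $f(0)\le CM^{1-4/k}$. Finally, $M^{1-4/k}=T^\alpha$.

**Proof of (ii).** We may assume $1\le T\le n$, so that $\lambda\le1$. Write $T_s$ for the value of $T$ at time $s$. Monotonicity of $\nabla R_n$ gives
$$\|\hat f_{\lambda,t}-f_{\lambda,t}\|\le\int_0^te^{-\lambda(t-s)}\|(\nabla R_n-\nabla R)(f_{\lambda,s})\|\,ds.\tag{B.5}$$

We first note that $R(f_{\lambda,s})\le CT_s^{-1/3}$. For bounded $T_s$ this follows from $R(f_{\lambda,s})\le\log2$. For large $T_s$ it follows from Lemma B.4, the bound $R(Mg_+)\le C/M$, and the convexity inequality
$$R(f)\le R(Mg_+)+\langle\nabla R(f),f-Mg_+\rangle.$$

Next, $|\ell'|\le1$ and $(\ell')^2\le\ell$. Bernstein's inequality in Hilbert space [24] therefore gives, for a fixed $f$,
$$\|(\nabla R_n-\nabla R)(f)\|\le C\sqrt{R(f)\log n/n}+C\log n/n,\tag{B.6}$$
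with failure probability at most any prescribed power of $1/n$.

The set $\{f_{\lambda,s}:\lambda\le1,\ T_s\le n\}$ has a $1/n$-net of polynomial size. Indeed, monotonicity of $\nabla R$ gives $\|\partial_sf_{\lambda,s}\|\le e^{-\lambda s}$, so each path has length at most $n$. It also gives $\|f_{\lambda',s}-f_{\lambda,s}\|\le n^2(\lambda'-\lambda)$ for $\lambda'\ge\lambda$. Since $R$, $\nabla R$ and $\nabla R_n$ are Lipschitz, (B.6) holds on this whole set with probability at least $1-1/n$.

On this event, the norm in the integrand of (B.5) is at most $CT_s^{-1/6}\sqrt{\log n/n}$. Using $T_s\asymp\min(s,1/\lambda)$, we obtain
$$\|\hat f_{\lambda,t}-f_{\lambda,t}\|_\infty\le CT^{5/6}\sqrt{\log n/n}.$$
The case $t=\infty$ follows by taking limits. The right side is less than half the lower bound in (i) when $T^{1+8/(3k)}\le cn/\log n$. This is the stated range. ∎

## Appendix C: Proofs of Lemmas in the Appendix

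### C.1 Proof of Lemma B.1

Put $N=N(\hat f)$. In both regimes,
$$R_n(\hat f)+cN^2/T\le R_n(F)+CB^2/T+CB/\sqrt n.\tag{C.1}$$
In the feature-learning regime this follows from (A.4). In the kernel regime, the gradient flow of the convex function $J=R_n+\frac\lambda2\|\cdot\|^2$ satisfies
$$J(\hat f)+\frac{\|\hat f-F\|^2}{2t}\le J(F)+\frac{\|F\|^2}{2t},$$
and $\lambda+1/t\asymp1/T$. Taking $F=0$ and $B=1$ in (C.1) shows that $N\le C\sqrt T$.

By (A.2), (A.3), symmetrization and contraction,
$$\mathbb E\sup_{N(f)\le s}|R_n(f)-R(f)|\le Cs/\sqrt n.$$
Summing over dyadic $s$ between 1 and $C\sqrt T$ yields a random variable $Z\ge n^{-1/2}$ with $\mathbb EZ\le C\log T/\sqrt n$ such that
$$|R_n(\hat f)-R(\hat f)|\le Z(1+N),\qquad|R_n(F)-R(F)|\le ZB.$$

For cross-entropy, direct computation gives the identity
$$\int\mathrm{KL}\big(\phi(F)\,\|\,\phi(\hat f)\big)\,dP_X=R(\hat f)-R(F)+\int(\eta-\phi(F))(\hat f-F)\,dP_X.$$
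Put $\Delta=\|\phi(F)-\eta\|_*$. By (C.1) and (A.2), the right side is at most
$$-cN^2/T+CB^2/T+C(Z+\Delta)(N+B)\le CB^2/T+CT(Z+\Delta)^2.$$
Markov's inequality for $Z$ completes the proof. ∎

### C.2 Proof of Lemma B.2

We construct a polynomial logit with a low, wide peak and a high, narrow one. We then delete the narrow peak and transfer its moments to the wide one. Both peaks are spread along a curved manifold, so that every halfspace has difficulty detecting the change.

**Step 1: the dense set.** Let $s(x)=\operatorname{dist}(x,U)$. For $\eta\in\mathcal E$, derivatives of order $i\le d$ are $o(s^{d-i})$ near $U$. Multiply $\eta$ by a standard even cutoff that vanishes for $s\le2\theta$ and equals 1 for $s\ge3\theta$. This changes $\eta$ by $o(1)$ in $C^d$ as $\theta\to0$.

Next multiply by $1-\theta$. Then add a sufficiently small positive multiple of a smooth even function that vanishes for $s\le\theta$, equals $e^{-1/(s-\theta)}$ for $\theta<s\le2\theta$, and is positive elsewhere. The resulting functions $\eta_0$ form a dense set $\mathcal E_0$.

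Put
$$\Lambda=\log^2(1/\gamma),\qquad F_0=\phi^{-1}(\eta_0+e^{-\Lambda}).$$
For $0<u\le1$, we have $u^{-2i}e^{-1/u}/(e^{-1/u}+e^{-\Lambda})\le C_i\Lambda^{2i}$. The chain rule therefore gives $\|F_0\|_{C^d}=\tilde O(1)$.

**Step 2: curved coordinates.** Let $p=40+\lceil\sqrt{2d}\rceil$ and $k=d-1-p$. For $d\ge256$,
$$3k-20>2d.\tag{C.2}$$
The symmetric $p\times p$ matrices of rank at most 40 form an algebraic cone of codimension $(p-40)(p-39)/2\ge k$. A generic $k$-dimensional subspace meets this cone only at zero. So there is a quadratic map $\mathsf q:\mathbb R^p\to\mathbb R^k$ such that $w^\top\mathsf q$ has rank at least 41 for every $w\ne0$.

For a point $x_0$, identify $x_0^\perp$ with $\mathbb R^p\times\mathbb R^k$. Let $x(v,z)$ be the unit vector in the direction of
$$x_0+r_0\,(v,\ z+\mathsf q(v)).$$
In these coordinates $dP_X=J(v,z)\,dv\,dz$, with $J$ smooth and positive.

For each cap, fix $x_0$ and $r_0$ so that the patch $\{|v|\le1,|z|\le1\}$ lies in $\{\eta_0=0\}\setminus U$, within distance $\varepsilon$ of the cap. Choose the patches disjoint, with antipodal charts for antipodal caps.

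We claim the following. If $u(v,z)$ is smooth and supported in a patch, and $\int z^\beta u(v,z)\,dz=0$ for all $v$ and all multi-indices $|\beta|<20$, then
$$\|u\,dv\,dz\|_*\le C\int|z|^{20}\,\|u(\cdot,z)\|_{C^{42}}\,dz.\tag{C.3}$$

A halfspace has the form $\{w_0+w_1^\top v+w_2^\top(z+\mathsf q(v))>0\}$. For a smooth $\varphi$ supported in $|v|\le1$, let
$$\Psi_\varphi(z)=\int\mathbb I\{w_0+w_1^\top v+w_2^\top(z+\mathsf q(v))>0\}\,x(v,z)\varphi(v)\,dv.$$
We first show that $\|\Psi_\varphi\|_{C^{20}(|z|\le1)}\le C\|\varphi\|_{C^{42}}$, uniformly in the halfspace. This is clear if $w_2=0$.

Otherwise normalize $|w_2|=1$. By compactness, $w_2^\top\mathsf q$ has 41 eigenvalues of modulus at least $c$. Apply the Fourier transform formula for an imaginary Gaussian in those 41 variables. In them, the $L_1$ norm of the Fourier transform of $\varphi$ is at most $C\|\varphi\|_{C^{42}}$. Hence, uniformly in $w_1$,
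$$\Big|\int e^{i\tau(w_1^\top v+w_2^\top\mathsf q(v))}\varphi(v)\,dv\Big|\le C(1+|\tau|)^{-41/2}\|\varphi\|_{C^{42}}.$$
The image of $\varphi\,dv$ under $v\mapsto w_1^\top v+w_2^\top\mathsf q(v)$ therefore has a density with 19 bounded continuous derivatives. Its distribution function has 20. The same holds with $\varphi$ multiplied by any $z$-derivative of $x(v,z)$, and the bound on $\Psi_\varphi$ follows.

The integral to be bounded in (C.3) is $\int\Psi_{u(\cdot,z)}(z)\,dz$. Expand $\Psi_\varphi$ at $0$ to degree 19. The polynomial terms integrate to zero, by linearity in $\varphi$ and the moment conditions. The Taylor remainder gives (C.3).

**Step 3: a logit with two peaks.** Let $a=\gamma^{3k-20}$ and $z_0=\gamma e_1$. Define
$$G(v,z)=L+3+(1-z_1/\gamma)\log a-\gamma^{-18}|z|^8|z-z_0|^2-\Lambda|v|^2.$$
For $z=\gamma^2\zeta$ with $|z|\le\gamma/2$,
$$G=L+3+\log a-\gamma\zeta_1\log a-|\zeta|^8|e_1-\gamma\zeta|^2-\Lambda|v|^2.\tag{C.4}$$
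For $z=z_0+\gamma^5\zeta$ with $|z-z_0|\le\gamma/2$,
$$G=L+3-\gamma^4\zeta_1\log a-|\zeta|^2|e_1+\gamma^4\zeta|^8-\Lambda|v|^2.\tag{C.5}$$
Thus $e^G\le Ca\,e^{-c|\zeta|^8-\Lambda|v|^2}$ in the first region, and $e^G\le Ce^{-c|\zeta|^2-\Lambda|v|^2}$ in the second.

If $z$ is at distance at least $\gamma/4$ from both $0$ and $z_0$, then $\gamma^{-18}|z|^8|z-z_0|^2\ge c\gamma^{-8}(1+|z|/\gamma)$. In that case $G\le-c\gamma^{-8}$.

Let $\chi$ denote a smooth cutoff with values in $[0,1]$, equal to 1 on the ball of radius $1/2$ and supported in the open unit ball. Put
$$s_0=\chi(v)\chi(2z/\gamma)\phi(G),\qquad s_1=\chi(v)\chi(2(z-z_0)/\gamma)\phi(G).$$
Define $F_\gamma=\chi(v)\chi(z)G+(1-\chi(v)\chi(z))F_0$ on each patch, and $F_\gamma=F_0$ elsewhere. Then $\|F_\gamma\|_{C^d}=O(\gamma^{-18})$. The bounds on $G$ give, uniformly on $\mathbb S$,
$$\phi(F_\gamma)=\eta_0+\sum_{\text{patches}}(s_0+s_1)+O(e^{-\Lambda/4}).\tag{C.6}$$
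The last term is smaller than every power of $\gamma$.

**Step 4: transferring the moments.** Choose smooth $\psi_\beta$ supported in the unit ball of $\mathbb R^k$, with $\int z^{\beta'}\psi_\beta\,dz=\mathbb I\{\beta=\beta'\}$ for $|\beta|,|\beta'|<20$. Put
$$m_\beta(v)=\int z^\beta s_1J\,dz,\qquad s_2=J^{-1}\sum_{|\beta|<20}m_\beta(v)\,\gamma^{-2k-2|\beta|}\psi_\beta(z/\gamma^2),$$
$$\eta_\gamma=\eta_0+\sum_{\text{patches}}(s_0+s_2).$$
Every derivative of $\phi$ at $u$ is $O(e^u)$. So (C.5) gives
$$|m_\beta(v)|\le C\gamma^{5k+|\beta|}\chi(v)e^{-\Lambda|v|^2},\qquad\|m_\beta\|_{C^d}=\tilde O(\gamma^{5k+|\beta|}).$$
Hence $|s_2|\le C\gamma a\,\chi(v)e^{-\Lambda|v|^2}$. On the support of $s_2$, (C.4) gives $s_0\ge ca\,\chi(v)e^{-\Lambda|v|^2}$. Thus $s_0+s_2\ge0$ for small $\gamma$.

In (C.4), the derivatives of $G$ in $(v,\zeta)$ are $O(\Lambda(1+|\zeta|)^{10})$. Each derivative in $z$ costs a further factor $\gamma^{-2}$. Therefore
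$$\|s_0+s_2\|_{C^d}=\tilde O(a\gamma^{-2d}),$$
which tends to zero by (C.2). This proves $\eta_\gamma\in\mathcal E$ and (a).

The function $u=J(s_1-s_2)$ has vanishing moments of degree below 20. In (C.3), the term $s_1$ contributes $\tilde O(\gamma^{5k+20})$, and each term of $s_2$ contributes $\tilde O(\gamma^{5k+40-|\beta|})$. Together with (C.6), this proves (b).

Finally, on $\{|v|\le\Lambda^{-1/2},\ |z-z_0|\le\gamma^5\}$ we have $\eta_\gamma=0$, and $F_\gamma=G\ge L$ by (C.5). This set has probability at least $c\gamma^{5k}\Lambda^{-p/2}$, which proves (c). ∎

### C.3 Proof of Lemma B.3

We use the notation of Appendix B.3. Constants in this proof do not depend on $\delta$.

For $g\in\mathcal H$, let $\kappa(g)=\partial_1^4g(0)/24$. Let $\omega_\delta(g)$ be the Hölder-$\frac12$ seminorm of the fourth derivatives of $g$ on $|z|\le2\delta$. By (B.3), $\omega_\delta(g)\le C\|g\|$. Since smooth functions are dense in $\mathcal H$, we also have $\omega_\delta(g)\to0$ as $\delta\to0$ for each fixed $g$.

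**Step 1: rigidity.** We show that if $g\in\mathcal H$ vanishes on $\partial V$, then
$$\|\delta^{-4}g(\delta\,\cdot)-\kappa(g)p_\epsilon\|_{C^2(|\zeta|\le2)}\le C\epsilon\,\omega_\delta(g).\tag{C.7}$$

Suppose first that an even quartic $\Pi_4+\Pi_2+\Pi_0$, split into homogeneous parts, vanishes on $\Sigma_0$. Substituting $\zeta=\sqrt{q(u)}\,u$ for unit $u$ and homogenizing gives the polynomial identity
$$q^2\Pi_4+q|u|^4\Pi_2+|u|^8\Pi_0=0.$$
The quadratics $q$ and $|u|^2$ are irreducible and not proportional. So $\Pi_0=0$, and then $q$ divides $\Pi_2$. The quartic is therefore a multiple of $p_0$.

It follows that the supremum over $\Sigma_0$ is a norm on the even quartics without a $\zeta_1^4$ term. By continuity, so is the supremum over $\Sigma_\epsilon$, uniformly for small $\epsilon$.

Now let $\Pi$ be the quartic Taylor polynomial of $\delta^{-4}g(\delta\,\cdot)$ at zero. The remainder is $O(\epsilon\omega_\delta(g))$ in $C^2(|\zeta|\le2)$. Thus $\Pi-\kappa(g)p_\epsilon$ is $O(\epsilon\omega_\delta(g))$ on $\Sigma_\epsilon$, and it has no $\zeta_1^4$ term. All its coefficients are therefore $O(\epsilon\omega_\delta(g))$, which proves (C.7).

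**Step 2: the Hessian.** For $g\in\mathcal C$, let $\mathsf m(g)=E(g_+)/E(g)$. This is a weighted harmonic mean of $\partial_{\mathbf n}g/\partial_{\mathbf n}Q_\delta$ over $\partial V$. By (C.7),
$$|\mathsf m(g)-\kappa(g)|\le C\epsilon\|g\|.$$
The minimum of $E+\frac12\|\cdot\|^2$ along the ray through $g$ is $\frac32(E(g)\|g\|)^{2/3}$. Hence $u_\delta=g_*/\|g_*\|$ maximizes $\mathsf m(g)/\|g\|$ over $\mathcal C$.

Comparison with $g_+$ gives $\kappa(u_\delta)\ge c$. Since $\nabla^2p_\epsilon\preceq-\frac54I$ on $|\zeta|\le1/4$, the Hessian claim follows from (C.7).

**Step 3: the sign constraint is active.** Suppose that $\langle g_*,\psi\rangle=0$ along a sequence $\delta\to0$. Extend $E$ and $\mathsf m$ to the cone $\mathcal C+\mathbb R\psi$ by the same boundary integral. The optimality condition
$$E(g)-E(g_*)+\langle g_*,g-g_*\rangle\ge0$$
is unchanged when a multiple of $\psi$ is added to $g$. So $u_\delta$ also maximizes $\mathsf m(g)/\|g\|$ over this larger cone.

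Pass to a subsequence with $u_\delta\rightharpoonup u$ and $\kappa(u_\delta)\to\kappa_0\ge c$. Then $u\ge0$. By the coefficient bound in Step 1, its quartic Taylor polynomial at zero is $\kappa_0|z|^4$. We now show that the convergence is strong.

Put $w=u-\kappa_0|z|^4$. Let $\chi$ be a smooth radial cutoff with values in $[0,1]$, equal to 1 on the unit ball and supported in the open ball of radius 2. Scaling and Taylor's theorem give
$$\|\chi(\cdot/\theta)w\|\le C\Big(|w|_{H^{d/2}(|z|<2\theta)}+\theta^{-9/2}\sup_{|z|\le2\theta}|w|\Big)\le C\big(|w|_{H^{d/2}(|z|<2\theta)}+\omega_\theta(w)\big),$$
where $|\cdot|_{H^{d/2}}$ is the top-order Sobolev–Slobodeckij seminorm. The right side tends to zero with $\theta$. Therefore
$$v_\theta=u-\chi(\cdot/\theta)w+\theta|z|^4\longrightarrow u\quad\text{in }\mathcal H.$$
Moreover, $v_\theta\ge\theta|z|^4$ everywhere, and $v_\theta=(\kappa_0+\theta)|z|^4$ on $|z|\le\theta$.

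Fix $\theta$. For small $\delta$, the function
$$v_\theta+(\kappa_0+\theta)(Q_\delta-|z|^4)$$
equals $(\kappa_0+\theta)Q_\delta$ on $|z|\le\theta$ and is positive elsewhere. So it lies in $\mathcal C+\mathbb R\psi$ and has $\mathsf m=\kappa_0+\theta$. It converges to $v_\theta$ as $\delta\to0$. Maximality of $u_\delta$ gives
$$\kappa_0=\lim_{\delta\to0}\mathsf m(u_\delta)\ge(\kappa_0+\theta)/\|v_\theta\|.$$
Letting $\theta\to0$ yields $\|u\|\ge1$. Hence $u_\delta\to u$ strongly.

It follows that $\omega_\delta(u_\delta)\le C\|u_\delta-u\|+\omega_\delta(u)\to0$. Since $p_\epsilon(0)=\epsilon$, evaluating (C.7) at zero gives
$$\delta^{-4}u_\delta(0)=\epsilon(\kappa_0+o(1))>0.$$
This contradicts $u_\delta\in\mathcal C$, because $y(0)=-1$. ∎

### C.4 Proof of Lemma B.4

**Step 1: convergence of the risks.** Put $\mathcal R_L(g)=LR(Lg)$. We show that $\mathcal R_L\to E$ in the sense of Mosco as $L\to\infty$. This means that $\liminf\mathcal R_L(g_L)\ge E(g)$ whenever $g_L\rightharpoonup g$, and that every $g$ is the strong limit of some $g_L$ with $\limsup\mathcal R_L(g_L)\le E(g)$.

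For the first property, we may assume that $\mathcal R_L(g_L)$ is bounded. Since $\ell(u)\ge\max(-u,0)$, the integral of the negative part of $yg_L$ is $O(L^{-2})$. Hence $g\in\mathcal C$.

Use normal coordinates $z=\xi+s\,\mathbf n(\xi)/L$, with $\xi\in\partial V$ and $|s|\le S$. By (B.3), uniformly on this set,
$$Lg_L(z)=Lg_L(\xi)+s\,\partial_{\mathbf n}g(\xi)+o(1).$$
Pair $s$ with $-s$, and use $\ell(u+u')+\ell(u-u')\ge2\ell(u)$. This gives
$$\liminf\mathcal R_L(g_L)\ge\int_{\partial V}2\rho\int_0^S\ell(s\,\partial_{\mathbf n}g)\,ds\,dS.$$
Let $S\to\infty$ and use $\int_0^\infty\ell=\pi^2/12$.

For the second property, take $g\in\mathcal C$ and $\theta>0$. Then $y(g+\theta g_+)\ge c\theta\operatorname{dist}(z,\partial V)$. Dominated convergence in the same coordinates gives
$$\mathcal R_L(g+\theta g_+)\to E(g+\theta g_+)\le E(g).$$
A diagonal choice of $\theta$ completes this step.

We use the following consequences of Mosco convergence of proper, lower semicontinuous convex functionals on a Hilbert space [25, Chapter 3, in particular Theorems 3.66 and 3.74].

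- After adding $\frac12\|\cdot\|^2$, the minimizers converge strongly.
- Weak limits of subgradients at strongly convergent points are subgradients of the limit.
- Gradient flows started at a common point in the closures of the domains converge uniformly on bounded time intervals. Their derivatives converge in $L_2$ on compact subintervals of $(0,\infty)$.

It suffices to prove the lemma along sequences with $T\to\infty$ and $\lambda t\to\beta\in[0,\infty]$.

**Step 2: the case $\beta<\infty$.** Put $L=t^{1/3}$ and $u_L(\tau)=f_{\lambda,\tau t}/L$. This is the gradient flow from zero of $\mathcal R_L+\frac{\lambda t}2\|\cdot\|^2$, which Mosco-converges to $E+\frac\beta2\|\cdot\|^2$.

By homogeneity, $-s^{-2}g_*\in\partial E(sg_*)$ for $s>0$. So the limiting flow is $s(\tau)g_*$, where
$$\dot s=s^{-2}-\beta s,\qquad s(\tau)^3=\frac{1-e^{-3\beta\tau}}\beta,$$
with $s^3=3\tau$ if $\beta=0$. Thus $u_L(1)\to s(1)g_*$. Since $M/L\to s(1)$, this is the first claim.

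The speed of a convex gradient flow is nonincreasing. The $L_2$ convergence of derivatives on $[1-\theta,1]$, for arbitrarily small $\theta$, therefore gives
$$\limsup\|\dot u_L(1)\|\le\dot s(1)\|g_*\|.$$
Every weak limit of $\nabla\mathcal R_L(u_L(1))$ lies in $\partial E(s(1)g_*)$. All elements of this set have the same inner product with $g_*$, because $E$ is differentiable along the ray through $g_*$. Hence
$$\langle\dot u_L(1),g_*\rangle\to\dot s(1)\|g_*\|^2.$$
The last two displays imply $\dot u_L(1)\to\dot s(1)g_*$ strongly. Consequently
$$L^2\nabla R(f_{\lambda,t})=-\dot u_L(1)-\lambda t\,u_L(1)\to-s(1)^{-2}g_*,$$
which is the second claim.

**Step 3: the case $\beta=\infty$.** Put $L=\lambda^{-1/3}$, so that $M/L\to1$. The path $u_L(\tau)=f_{\lambda,\tau/\lambda}/L$ is the gradient flow of the 1-strongly convex functional $\mathcal R_L+\frac12\|\cdot\|^2$. Its minimizer $\bar u_L$ converges to $g_*$. The standard estimates
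$$\|u_L(\tau)-\bar u_L\|\le e^{-\tau}\|\bar u_L\|,\qquad\|\dot u_L(\tau)\|\le\|\bar u_L\|/\tau$$
at $\tau=\lambda t\to\infty$ give $u_L(\lambda t)\to g_*$ and
$$L^2\nabla R(f_{\lambda,t})=-\dot u_L(\lambda t)-u_L(\lambda t)\to-g_*.$$
This includes $t=\infty$, and completes the proof. ∎
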